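# Proving exact recovery for permutation synchronization by symmetry and concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permutation Synchronization matches $m$ sets of $n$ objects by rounding the leading eigenvectors of a matrix of pairwise scores. Pachauri, Kondor and Singh asserted that under Gaussian noise of variance $\eta^2<(m/n)/(1+4n/m)$ it almost surely recovers every matching as $nm\to\infty$. We give a short proof for every fixed $\eta$, with no further restriction on how $n$ and $m$ grow. Distances between objects in the spectral embedding concentrate, and by symmetry their mean squares take only two values, which can be compared using two traces. No eigenvector perturbation theory is needed. The proof also allows $\eta$ to grow, in which case an additional logarithmic condition is necessary.

## 1 Introduction

In the multi-way matching problem we are given noisy pairwise comparisons between sets $X_1,\dots,X_m$ of $n$ objects each, such as landmarks in $m$ images, and must determine which objects correspond. Adapting the eigenvector method for synchronizing rotations [1], Pachauri, Kondor and Singh [2] solve it with one eigendecomposition and $m$ linear assignments. Their main theoretical claim is that under additive Gaussian noise of variance $\eta^2$, all matchings are recovered almost surely as $nm\to\infty$, provided that

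$$\eta^2<\frac{m/n}{1+4(m/n)^{-1}}.\tag{1}$$

The derivation in [2] is heuristic. It applies a fixed-rank eigenvector theorem [3] at rank $n$, conjectures an independence property, and drops second order terms. It also compares the errors of unit eigenvectors with a signal scaled by $\sqrt m$.

Later rigorous analyses use the leave-one-out method [4], which introduces an auxiliary eigenproblem for each set. Ling [5] obtains blockwise bounds when $\eta$ is a small multiple of $\sqrt m/(\sqrt n+\sqrt{\log m})$. Nguyen and Zhang [6] obtain them when $m$ is a large multiple of $(\sqrt n+\eta n)^2$, and go on to find the optimal error exponent for a modified algorithm. Neither range contains (1). The different model in which entire permutations are corrupted is studied in [5, 7, 8].

In this paper we prove the claim without approximating any eigenvector. From random matrix theory we use only the semicircle law and the limiting norm of the noise. Several ingredients have precedents. Separating classes by distances after a spectral projection is familiar from planted partition problems [9]. Concentrating a spectral projector around its own mean, using a Lipschitz cutoff, is the method of Koltchinskii and Lounici [10] and Koltchinskii and Xia [11], applied to clustering in [12]. Those works rely on a perturbation expansion, which requires the noise to be small compared with the gap of the signal. Our Proposition 3 is a weak form of Huang's outlier theorem [13]. We prove it by his resolvent and net argument, with a sign symmetry replacing his appeal to the isotropic local law [14].

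Our contribution is to apply concentration to the *distances*, whose mean squares are determined by symmetry up to two scalars. This makes both the expansion and the leave-one-out construction unnecessary.

## 2 Matchings and distances

Let $m,n\ge2$ and $N=nm$, and write $x=(i,p)$ for the $p$th object of $X_i$. The true matchings are $\tau_{ji}=\sigma_j\sigma_i^{-1}$ for unknown $\sigma_1,\dots,\sigma_m\in\mathbb S_n$. We write $(i,p)\sim(j,q)$ if $\tau_{ji}(p)=q$. This equivalence relation has $n$ *classes*, each containing one object from every set.

### 2.1 The model and the algorithm

Let $P(\sigma)$ be the permutation matrix with ones in the positions $(\sigma(p),p)$, and let $\mathcal T_0$ be the $N\times N$ matrix whose $(j,i)$ block is $P(\tau_{ji})$. Its $(x,y)$ entry is $1$ if $x\sim y$ and $0$ otherwise. Hence $\mathcal T_0=m\Pi_0$, where $\Pi_0$ is the orthogonal projection onto the $n$-dimensional space $\mathcal U$ spanned by the indicators of the classes. We observe

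$$\mathcal T=\mathcal T_0+\mathcal N,$$

where $\mathcal N$ is symmetric, with independent centered Gaussian entries of variance $\eta^2>0$ on and above the diagonal. Everything below also holds verbatim if the diagonal variance is $2\eta^2$.

**Algorithm 1** (Permutation Synchronization [2])

1. Compute the orthogonal projection $\Pi$ onto the span of the $n$ leading eigenvectors of $\mathcal T$. Denote its $n\times n$ blocks by $\Pi_{ij}$.
2. For each $i$, choose $\hat\sigma_i\in\mathbb S_n$ maximizing $\langle P(\sigma),\Pi_{i1}\rangle=\operatorname{tr}(P(\sigma)^\top\Pi_{i1})$.
3. Return $\hat\tau_{ji}=\hat\sigma_j\hat\sigma_i^{-1}$.

The original uses $m\Pi$ in step 2, which has the same maximizers. We say that the algorithm *succeeds* if $\hat\tau_{ji}=\tau_{ji}$ for all $i,j$.

### 2.2 A criterion for success

Let $e_x$ be the standard basis vectors of $\mathbb R^N$, and set $D(x,y)=\|\Pi(e_x-e_y)\|$.

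**Proposition 1.** *Suppose that for some $r$ we have $D(x,y)<r$ whenever $x\sim y$, and $D(x,y)>r$ whenever $x\not\sim y$. Then Algorithm 1 succeeds.*

**Proof.** Expanding the squares gives

$$\sum_{p=1}^n D\big((i,\sigma(p)),(1,p)\big)^2=\operatorname{tr}\Pi_{ii}+\operatorname{tr}\Pi_{11}-2\langle P(\sigma),\Pi_{i1}\rangle ,$$

so $\hat\sigma_i$ minimizes the left side. The $p$th term is uniquely minimized by $\sigma(p)=\tau_{i1}(p)$. Thus $\hat\sigma_i=\tau_{i1}$ and $\hat\tau_{ji}=\tau_{j1}\tau_{i1}^{-1}=\tau_{ji}$. ■

## 3 Analysis under Gaussian noise

Rescaling does not change $\Pi$, so we work with

$$M=\frac{\mathcal T}{\eta\sqrt N}=s\,\Pi_0+W,\qquad s=\frac{\sqrt{m/n}}{\eta},\qquad W=\frac{\mathcal N}{\eta\sqrt N}.$$

Condition (1) then reads $s^2>1+4n/m$. We fix $s_0>1$ and assume only that

$$s\ge s_0\qquad\text{and}\qquad ms\ge C_0,\tag{2}$$

where $C_0$ is sufficiently large in terms of $s_0$. The positive constants $c_0,c,C$ depend only on $s_0$, and $c,C$ may change from line to line. Eigenvalues are numbered in decreasing order, and the norm of a matrix is the operator norm unless indicated otherwise.

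Besides the Courant–Fischer principle, we use three textbook facts.

**(F1)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\ell^2$ and $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-t^2/(2\ell^2)}$ [15, Theorems 3.20 and 5.6].

**(F2)** As $N\to\infty$, we have $\|W\|\to2$ in probability, and $\frac1N\mathbb E\operatorname{tr}\phi(W)\to\int\phi\,d\mu$ for every bounded continuous $\phi$. Here $\mu$ has density $\frac1{2\pi}\sqrt{4-t^2}$ on $[-2,2]$ [16, Theorems 2.1.1 and 2.1.22].

**(F3)** The unit sphere of an $n$-dimensional Euclidean space contains a set $S$ of at most $9^n$ points such that $\max_{\|u\|=1}|Q(u)|\le2\max_{u\in S}|Q(u)|$ for every quadratic form $Q$ [17, Lemmas 5.2 and 5.4].

In Frobenius norm, $W$ is a $\sqrt{2/N}$-Lipschitz function of a standard Gaussian vector. Thus (F1) and (F2) show that $\mathbb E\|W\|\to2$, and that $\mathbb P(\|W\|>b)$ is exponentially small in $N$ for each fixed $b>2$. Note also that conjugation by a signed permutation matrix preserves the law of $W$.

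### 3.1 Concentration and the spectral gap

The following inequality will be used twice, first to find a gap in the spectrum and then to control the distances.

**Proposition 2.** *Let $f:\mathbb R\to\mathbb R$ be $L$-Lipschitz, let $A$ be a fixed symmetric matrix, and let $w\neq0$ be a fixed vector. Then $F=\|f(A+W)w\|$ satisfies, for all $t>0$,*

$$\mathbb P\Big(\big|F-\sqrt{\mathbb EF^2}\big|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{16L^2\|w\|^2}\Big).$$

**Proof.** For symmetric $B,B'$ with orthonormal eigenbases $(u_k),(u'_l)$ and eigenvalues $(\lambda_k),(\lambda'_l)$,

$$\|f(B)-f(B')\|_{\rm Frob}^2=\sum_{k,l}\big(f(\lambda_k)-f(\lambda'_l)\big)^2(u_k^\top u'_l)^2\le L^2\|B-B'\|_{\rm Frob}^2 .$$

So (F1) applies to $F$ with $\ell=L\|w\|\sqrt{2/N}$. In particular $0\le\sqrt{\mathbb EF^2}-\mathbb EF\le\ell$. For $t\ge2\ell$, the probability in question is therefore at most $\mathbb P(|F-\mathbb EF|\ge t/2)\le2e^{-t^2/(8\ell^2)}$. For $t<2\ell$ this bound exceeds $1$. ■

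**Proposition 3.** *Under (2), there are deterministic numbers $b$ and $\gamma<1$, with $\gamma-1/m\ge c_0$, such that the event*

$$\mathcal G=\big\{\|W\|\le b,\ \ \lambda_n(M)\ge b+\gamma s\big\}$$

*has probability at least $1-Ce^{-cN}$.*

**Proof.** If $s\ge24$, take $b=3$ and $\gamma=3/4$, and use $\lambda_n(M)\ge s-\|W\|$.

Suppose that $s<24$. By (2), we may take $m$, and hence $N$, to be larger than any given constant. Since $\int(2-t)^{-1}d\mu(t)=1$, monotone convergence gives $\delta\in(0,1)$, depending only on $s_0$, such that

$$g:=\int\frac{d\mu(t)}{z-t}>\frac1{s_0},\qquad\text{where } z=2+2\delta .$$

Set $b=2+\delta$ and $\gamma=\delta/24$. Then $z\ge b+\gamma s$, and $\gamma-1/m\ge\delta/48$ for large $m$.

The function $f(t)=(z-\min(t,b))^{-1/2}$ is bounded and Lipschitz. The matrix $\mathbb E[f(W)^2]$ commutes with all signed permutations, so it equals $g_NI$ for a scalar $g_N$. Taking traces, $g_N\to g$ by (F2). For large $N$, Proposition 2 thus shows that each fixed unit vector $u$ satisfies

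$$\big|\,\|f(W)u\|^2-g\,\big|\le\tfrac12(g-1/s_0)$$

except with probability $2e^{-cN}$. Applying (F3) to $Q(u)=\|f(W)u\|^2-g\|u\|^2$ on $\mathcal U$ gives

$$u^\top f(W)^2u\ge1/s_0\ge1/s\qquad\text{for all unit }u\in\mathcal U,\tag{3}$$

except with probability $2\cdot9^ne^{-cN}$. This is at most $2e^{-cN/2}$ because $m$ is large.

Now assume (3) and $\|W\|\le b$. Then $R:=f(W)^2=(zI-W)^{-1}$. For a unit vector $u\in\mathcal U$ and $v=Ru$,

$$v^\top(M-zI)v=s\|\Pi_0v\|^2-u^\top Ru\ \ge\ s(u^\top Ru)^2-u^\top Ru\ \ge\ 0 .$$

Thus $M-zI$ is nonnegative on the $n$-dimensional space $R\,\mathcal U$, and $\lambda_n(M)\ge z$. ■

### 3.2 Exact recovery

**Theorem 1.** *Under (2), Algorithm 1 fails with probability at most*

$$Ce^{-cN}+N^2e^{-cm/\eta^2}.$$

**Proof.** Let $\varepsilon=\mathbb P(\mathcal G^c)\le Ce^{-cN}$. Bounded values of $N$ are covered by enlarging $C$, so we may assume that $\varepsilon\le\min(1/N,\,c_0/4)$.

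Let $h$ equal $0$ on $(-\infty,b]$, equal $1$ on $[b+\gamma s,\infty)$, and be linear in between. Set $H=h(M)$. The quadratic forms of $M$ and $W$ agree on $\mathcal U^\perp$, so $\lambda_{n+1}(M)\le\|W\|$. On $\mathcal G$ we therefore have $H=\Pi$, and also

$$n(b+\gamma s)\le\operatorname{tr}(\Pi M)\le s\operatorname{tr}(\Pi\,\Pi_0)+nb .$$

Consequently,

$$\operatorname{tr}H^2=n\quad\text{and}\quad\operatorname{tr}(H^2\Pi_0)\ge\gamma n\qquad\text{on }\mathcal G.\tag{4}$$

*Symmetry.* The matrix $K=\mathbb E[H^2]$ commutes with every signed permutation that commutes with $\mathcal T_0$, because conjugating by it preserves the law of $M$. Flipping the signs of all coordinates in one class shows that $K_{xy}=0$ for $x\not\sim y$. Permuting objects within classes, and permuting whole classes, shows that all diagonal entries are equal, as are all entries with $x\sim y$ and $x\ne y$. Hence

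$$K=\alpha I+\beta\,\mathcal T_0$$

for two scalars $\alpha,\beta$. For $x\neq y$ it follows that

$$\mathbb E\|H(e_x-e_y)\|^2=\begin{cases}r_0^2:=2\alpha&\text{if }x\sim y,\\ r_1^2:=2\alpha+2\beta&\text{if }x\not\sim y.\end{cases}$$

*Two traces.* Since $0\preceq H^2\preceq I$ always, (4) gives

$$\alpha+\beta=\frac{\operatorname{tr}K}{N}\le\frac1m+\varepsilon,\qquad\alpha+m\beta=\frac{\operatorname{tr}(K\Pi_0)}{n}\ge\gamma-\varepsilon .$$

The first inequality yields $r_1\le2/\sqrt m$. Subtracting it from the second yields $(m-1)\beta\ge c_0/2$. Therefore

$$r_1-r_0=\frac{2\beta}{r_0+r_1}\ge\frac{c_0}{4\sqrt m}.$$

*Concentration.* Apply Proposition 2 to $h$, with $A=s\Pi_0$, $L=1/(c_0s)$, $w=e_x-e_y$ and $t=(r_1-r_0)/2$. For each pair $x\ne y$, the length $\|H(e_x-e_y)\|$ lies strictly on the correct side of $r=(r_0+r_1)/2$, except with probability

$$2e^{-cNs^2/m}=2e^{-cm/\eta^2}.$$

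There are fewer than $N^2/2$ pairs. On $\mathcal G$ these lengths are the distances $D(x,y)$, and $D(x,x)=0<r$. A union bound and Proposition 1 finish the proof. ■

The claim of [2] follows.

**Corollary 1.** *Let $\eta$ be fixed, or more generally let $\eta=\eta(m,n)\le\eta_0$ for a fixed $\eta_0$. Almost surely, Algorithm 1 recovers every $\tau_{ji}$ for all but finitely many of the pairs $(m,n)$ satisfying (1). This holds however the instances of different sizes are coupled.*

**Proof.** Condition (1) says that $s^2>1+4n/m$. Since $n/m=(\eta s)^{-2}$, it gives $s^2(s^2-1)>4/\eta_0^2$, so $s\ge s_0$ for some $s_0>1$ depending only on $\eta_0$. It also gives $ms>2\sqrt N$, so (2) holds for large $N$. Finally,

$$m/\eta^2\ge\max(n,\ m/\eta_0^2)\ge\sqrt N/\eta_0 .$$

By Theorem 1, the failure probability for large $N$ is at most $Ce^{-cN}+N^2e^{-c\sqrt N/\eta_0}$. At most $N$ pairs $(m,n)$ have product $N$, so these probabilities are summable and the Borel–Cantelli lemma applies. ■

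## 4 Growing noise levels

One might also read (1) as allowing $\eta\to\infty$. Without a further condition the claim is then false, whatever algorithm is used. This follows from a standard change of measure; sharper minimax bounds are given in [18].

**Proposition 4.** *For every estimator there is a ground truth under which it recovers all matchings with probability at most $2e^{2m/\eta^2}/\sqrt N$.*

**Proof.** Let $\mathbb P_0$ be the law of $\mathcal T$ when every $\sigma_i$ is the identity. Replacing a single $\sigma_i$, $i\ge2$, by a transposition gives $(m-1)\binom n2\ge N/4$ distinct arrays of matchings. The estimator returns one of these with $\mathbb P_0$-probability at most $4/N$.

That array changes $4(m-1)$ entries above the diagonal of $\mathcal T_0$ by $\pm1$, so its likelihood ratio has second moment $e^{4(m-1)/\eta^2}$ under $\mathbb P_0$. By Cauchy–Schwarz, when it is the truth it is returned with probability at most $(4/N)^{1/2}e^{2(m-1)/\eta^2}$. ■

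For example, $n=2$ and $\eta^2=m/4$ satisfy (1) for all $m>8$, yet this bound tends to zero.

Our two bounds identify the missing condition up to a constant factor. Suppose that (1) holds and that $\eta^2n/m$ stays bounded away from $1$. This includes the setting of [3], in which that ratio is fixed.

- If $\eta^2\le cm/\log N$ with $c$ small enough, Theorem 1 and the Borel–Cantelli lemma give almost sure recovery.
- If $\eta^2\ge5m/\log N$, Proposition 4 bounds the worst-case success probability of every estimator by $2N^{-1/10}$.

We make no positive claim when $\eta^2n/m\to1$, which under (1) can happen only if $\eta\to\infty$.

## 5 Conclusions

Exact recovery by Permutation Synchronization follows from a spectral gap, one concentration inequality, and the identity $\mathbb E[H^2]=\alpha I+\beta\mathcal T_0$. These prove the guarantee of [2] at every fixed noise level. They also show that the factor $1+4n/m$ in (1) is not intrinsic: for fixed $\eta$ and $m\to\infty$, any constant greater than $1$ can replace it. The argument uses the sign symmetry of the noise and does not give the sharp constant in the error exponent. For corrupted permutations, missing data and optimal rates, the finer analyses of [5, 6] are still needed.

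## References

[1] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Applied and Computational Harmonic Analysis*, 30, 2011.

[2] D. Pachauri, R. Kondor, and V. Singh. Solving the multi-way matching problem by permutation synchronization. In *NIPS*, 2013.

[3] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

[4] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48, 2020.

[5] S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. *Applied and Computational Harmonic Analysis*, 60, 2022.

[6] D. Nguyen and A. Y. Zhang. A novel and optimal spectral method for permutation synchronization. arXiv:2303.12051, 2023.

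[7] Y. Shen, Q. Huang, N. Srebro, and S. Sanghavi. Normalized spectral map synchronization. In *NIPS*, 2016.

[8] V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.

[9] F. McSherry. Spectral partitioning of random graphs. In *FOCS*, 2001.

[10] V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 2016.

[11] V. Koltchinskii and D. Xia. Perturbation of linear forms of singular vectors under Gaussian noise. arXiv:1506.02764, 2015.

[12] M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 49, 2021.

[13] J. Huang. Mesoscopic perturbations of large random matrices. arXiv:1412.4193, 2014.

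[14] A. Knowles and J. Yin. The isotropic semicircle law and deformation of Wigner matrices. *Communications on Pure and Applied Mathematics*, 66, 2013.

[15] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[18] C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. *Annals of Statistics*, 50, 2022.
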